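# Partition Inequalities and Sublinear Approximation for Capacitated Fixed-charge Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flow cover and three-partition flow cover inequalities strengthen the capacitated fixed-charge network flow problem by aggregating its nodes into a few parts. We study how close to the optimum such aggregations, and polynomial algorithms in general, can come on a digraph with $n$ nodes and no parallel arcs. For every $\varepsilon>0$, we construct constant capacity instances on which all inequalities from all partitions into at most $n^{1-\varepsilon}$ parts leave an integrality gap of $n/\mathrm{polylog}\,n$. Our main result is that a polynomial algorithm can do substantially better. For nonnegative fixed and variable costs, we give a randomized algorithm with approximation ratio $O(n^{5/6}\log^{1/3}n)$, however large the capacities and demands are. To our knowledge, this is the first ratio sublinear in $n$ for the problem.

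**Keywords:** fixed-charge network flow, flow cover inequalities, $k$-partition, integrality gap, approximation algorithms.

## 1 Introduction

The *capacitated fixed-charge network flow* problem (CFNF) is a basic model for designing transportation, production and communication networks. An instance consists of a digraph $G=(V,A)$ with $n$ nodes and $m$ arcs, and node demands $d_i$ that sum to zero. Each arc $a$ has a capacity $c_a>0$, a variable cost $p_a$ and a fixed cost $q_a$. Writing $\delta^+(S)$ and $\delta^-(S)$ for the arcs entering and leaving a node set $S$, the problem is

$$
\begin{aligned}
z^*=\min\ & \sum_{a\in A}(p_ay_a+q_ax_a)\\
\text{s.t. }\ & y(\delta^+(i))-y(\delta^-(i))=d_i, && i\in V, &&(1)\\
&0\le y_a\le c_ax_a,\quad x_a\in\{0,1\}, && a\in A. &&(2)
\end{aligned}
$$

Most cutting planes for CFNF are derived by summing equations (1) over the parts of a partition of $V$. Two parts give the flow cover inequalities of Padberg et al. [15]. Atamtürk et al. [2] derive three-partition flow cover inequalities for constant capacities. They report that these close an additional part of the integrality gap, and suggest $k$-partitions and varying capacities as next steps. This raises two questions. How much of the gap can partitions be guaranteed to close? Can any polynomial method guarantee more?

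The known guarantees for general networks are weak. For fixed costs only, Krumke et al. [13] obtain a ratio equal to the total demand. Carr et al. [4] obtain a ratio of one plus the size of a largest bond, which can be of order $n^2$. Rounding a minimum cost flow gives a ratio of $O(n)$; see Remark 1. Sublinear ratios are known for special cases, such as minimum shared edges [1] and a bipartite problem with unit capacities [10]. Fixed-charge transportation is studied in [6].

On the negative side, a ratio of $2^{\log^{1-\varepsilon}n}$ is unattainable unless NP has quasi-polynomial algorithms [5, 8]. The cut formulation in the $x$ variables has gap $\Omega(n)$ even with knapsack cover inequalities [5]. Flow cover inequalities for capacitated facility location leave an unbounded gap [12].

We address both questions. Theorem 1 shows that partitions into as many as $n^{1-\varepsilon}$ parts can leave an almost linear gap, even with constant capacities. Theorem 2, the main result, gives a randomized $O(n^{5/6}\log^{1/3}n)$-approximation for arbitrary capacities and nonnegative costs. The principal difficulty is to make the ratio independent of the size of the numbers. Large numbers carry combinatorial structure in this problem: exponentially growing demands encode the Steiner forest problem [10].

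The algorithm borrows several ideas. Treating cheap and expensive purchases separately is common in directed network design (e.g., [9]), and the separation of an arc's capacity from its cost appears in [10]. Implied links are analogous to the abundant arcs of strongly polynomial flow algorithms [14, 16]. The reweighting follows Clarkson [7] and Brönnimann and Goodrich [3]. The new ingredients are Propositions 6–8, which allow one random purchase to serve arbitrarily many scales of the demand.

Section 2 treats the partition inequalities. Section 3 develops the subroutines of the algorithm, Section 4 assembles them, and Section 5 concludes.

We assume throughout that the data are integers, that $p,q\ge0$, and that the instance is feasible. We also assume that there are no parallel arcs, although only $\log m=O(\log n)$ is needed. We write $v(S)=\sum_{i\in S}v_i$ and $t^+=\max\{t,0\}$, and $\log$ has base 2.

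## 2 Partition inequalities

For a partition $\mathcal V$ of $V$, let $T(\mathcal V)$ be the convex hull of the points that satisfy (2) and

$$y(\delta^+(S))-y(\delta^-(S))=d(S),\qquad S\in\mathcal V. \tag{3}$$

Let $z_k$ be the minimum of $py+qx$ over the intersection of all $T(\mathcal V)$ with $|\mathcal V|\le k$. Thus $z_2$ accounts for all lifted flow cover inequalities, and $z_3$ for all inequalities of [2].

**Theorem 1.** *For every $0<\varepsilon<1$ there is a constant $C$ such that, for infinitely many $n$, some constant capacity instance with $n$ nodes has $z^*>0$ and*

$$z^*\ge \frac{n}{\log^C n}\,z_k\qquad\text{for all } k\le n^{1-\varepsilon}.$$

The instances are built from a graph that is poorly connected, but becomes well connected under every aggregation. Let $h=\lfloor 2/\varepsilon\rfloor+1$. A *layered graph* has layers $V_0,\dots,V_h$ of $w$ nodes each, and every arc goes from some $V_{j+1}$ to $V_j$.

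Given a partition, $v$ *reaches* $i$ if one can move from $v$ to $i$ by following arcs and jumping inside parts. A node of $V_0$ is *popular* if, for some $j\ge1$, at least $w/4$ nodes of $V_j$ reach it.

**Proposition 1.** *Let $w$ be sufficiently large, $\nu=\lceil30\log w\rceil$ and $k=\lfloor((h+2)w)^{1-\varepsilon}\rfloor$. There is a layered graph with out-degrees at most $2\nu$ such that, for every partition into at most $k$ parts, more than $w/2$ nodes are popular.*

*Proof.* Let each node of $V_j$, $j<h$, choose $\nu$ in-neighbors in $V_{j+1}$ uniformly and independently, merging repeated choices. By the Chernoff bound, all out-degrees are at most $2\nu$ with probability $1-o(1)$.

A *pattern* for layer $j$ consists of a set $U\subseteq V_j$ with a map $f:U\to V_0$, a set $W\subseteq V_{j+1}$ with a labeling $l:W\to\{1,\dots,k\}$, and a set $\Lambda\subseteq\{1,\dots,k\}\times V_0$ of at most $w$ pairs. It assigns to each $v\in U$ the set

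$$A_v=(V_{j+1}\setminus W)\cup\{v'\in W:(l(v'),f(v))\in\Lambda\}.$$

There are at most $(w+1)^w(k+1)^w(kw+1)^w\le w^{5w}$ patterns. Call a pattern *restrictive* if $|U|\ge w/2$ and $|A_v|\le3w/4$ for all $v\in U$. The graph *obeys* it if $A_v$ contains all in-neighbors of $v$ for every $v\in U$. A restrictive pattern is obeyed with probability at most $(3/4)^{\nu w/2}\le w^{-6w}$. Hence some graph satisfies the degree bound and obeys no restrictive pattern.

Fix this graph and a partition. Suppose that the set $E$ of unpopular nodes of $V_0$ has at least $w/2$ members. Let $F(v)$ be the set of nodes of $E$ reached by $v$, which depends only on the part of $v$. Put $g=w^{\varepsilon/2}$ and

$$U_j=\{v\in V_j:|F(v)|\ge g^j\}.$$

Then $U_0\supseteq E$, and $U_h=\emptyset$ because $g^h>w$. Choose $j$ with $|U_j|\ge w/2>|U_{j+1}|$, and let $U=U_j$ and $W=V_{j+1}\setminus U_{j+1}$.

Form $E_0$ by taking each node of $E$ independently with probability $\min\{1,2g^{-j}\ln w\}$. With probability at least $1-1/w$, it meets $F(v)$ for all $v\in U$. Label $W$ by parts, and let

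$$\Lambda=\{(l(v'),i):v'\in W,\ i\in F(v')\cap E_0\}.$$

The expected size of $\Lambda$ is at most $2kg\ln w\le w/2$. So for some $E_0$ we have $|\Lambda|\le w$ and can choose $f(v)\in F(v)\cap E_0$ for every $v\in U$.

Every in-neighbor of $v$ reaches $f(v)$, so the graph obeys the resulting pattern. Since $f(v)$ is unpopular, $|A_v|\le w/2+w/4$. The pattern is therefore restrictive, a contradiction. □

*Proof of Theorem 1.* Take the graph of Proposition 1 with $w$ even. Give each node of $V_0$ demand 1, and add nodes $s,s'$ with supply $w/2$ each. All other demands are zero, and $n=(h+1)w+2$. Add the following arcs:

- an arc of fixed cost 1 from $s$ to every node of $V_1\cup\dots\cup V_h$;
- an arc $(s,s')$ of fixed cost $w$;
- arcs from $s'$ to every node of $V_0$, and from every layer node to $s$.

All other costs are zero, and every capacity is $c=(m+1)w^2$.

A solution that does not open $(s,s')$ must contain paths from $s$ to at least $w/2$ nodes of $V_0$. Hence $z^*\ge w/(2(2\nu)^h)$.

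To bound $z_k$, start from the flow with $w/2$ units on $(s,s')$ and one unit on each arc leaving $s'$. For every arc, add $w$ units around a directed cycle that contains it. The resulting $\bar y$ satisfies (1) and $w\le\bar y_a\le(m+1)w$. Let $J=\lceil3\log w\rceil$. Set $\bar x_a=(2J+1)/w$ on the arcs of cost 1, $\bar x_a=1/w$ on $(s,s')$, and $\bar x_a=1$ elsewhere. This point costs $O(h\log w)$, so it suffices to show that it lies in $T(\mathcal V)$ whenever $|\mathcal V|\le n^{1-\varepsilon}$.

Draw $J$ uniform nodes from each of $V_1,\dots,V_h$. With probability at least $1-w(3/4)^J\ge1/2$, every popular node is reached by a drawn node. Condition on this event. Let $x^0$ open the free arcs and the arcs from $s$ to the drawn nodes. Each arc of cost 1 is then open with probability at most $2J/w$. Serve $w/2$ popular nodes from $s$, using jumps inside parts, and serve the rest of $V_0$ from $s'$. This gives $y^0\le w$ such that $(x^0,y^0)$ satisfies (2)–(3).

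The vector $y^1=w\bar y-(w-1)\mathbb E y^0$ satisfies (3) and $0\le y^1\le c$. Therefore

$$\left(1-\tfrac1w\right)\mathbb E(x^0,y^0)+\tfrac1w(\mathbf 1,y^1)\in T(\mathcal V).$$

This point has $y=\bar y$ and $x\le\bar x$. Since $T(\mathcal V)$ is closed under raising $x$ within $[0,1]^A$, it contains $(\bar x,\bar y)$. □

## 3 Link analysis

By Theorem 1, no algorithm can guarantee a ratio $n^{1-\Omega(1)}$ relative to these partition bounds. Relative to the optimum, such a ratio is attainable.

**Theorem 2.** *There is a randomized polynomial-time algorithm that, given a feasible CFNF instance with $p,q\ge0$ on a digraph with $n$ nodes and no parallel arcs, returns with probability at least $1/2$ a feasible solution of cost $O(n^{5/6}\log^{1/3}n)\,z^*$.*

The proof is completed in Section 4. We first reduce to instances in which an optimal solution pays only a few fixed charges. A greedy procedure can then halve the unmet demand at moderate cost, but there may be too many halvings to pay for each one. We therefore replace the greedy purchases by a random sample of paths that is shared among the halvings. The algorithm makes all its decisions before that sample is drawn.

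### 3.1 Preliminaries

One flow computation on the arcs with $p_a=q_a=0$ handles the case $z^*=0$. Otherwise, we run the algorithm for every power of two $B\le2(pc+q(A))$ and keep the best feasible output. We analyze the run with $z^*\le B<2z^*$. Fix a positive integer $L$, and let

$$K=(L+1)^2,\qquad N=4(n+m)^2.$$

A *link* is an ordered pair of distinct nodes, used as an arc with unlimited capacity and no variable cost. We modify the network as follows.

- An arc with $q_a\le B/L$ is *cheap*. It keeps its capacity and receives the unit price $r_a=p_a+q_a/c_a$.
- Any other arc $a=(i,j)$ is replaced by a new node $v_a$ of demand zero, an arc $(i,v_a)$ with capacity $c_a$ and unit price $r_a=p_a$, and a *priced link* $(v_a,j)$ of price $q_a$.

Arcs and links are called *elements*. We never consider more than three copies of a link, so $N$ bounds both the number of nodes and the number of elements.

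A *flow* $y$ assigns nonnegative integers to elements, with $y_a\le c_a$ on arcs. It need not satisfy conservation. Let $e_y(i)$ be $d_i$ minus the net inflow at $i$, and call $\mathrm{sh}(y)=\sum_i e_y(i)^+$ the *shortage* of $y$. An integral optimal solution gives a flow $y^*$ with no shortage that uses only arcs and a set $X^*$ of priced links, where

$$ry^*+q(X^*)\le B,\qquad |X^*|\le L.$$

**Definition 1** (Plan). A *plan* $\sigma=(u,H)$ consists of integer arc capacities $0\le u\le c$ and a set $H$ of links.

1. A flow *fits* $\sigma$ if it is at most $u$ on the arcs and uses only links of $H$. The least shortage of such a flow is $\Delta(\sigma)$.
2. A node set $S$ is *violated* if no link of $H$ enters it and $u(\delta^+(S))<d(S)$.
3. The plan *implies* the pair $(i,j)$ if no violated set contains $j$ and omits $i$.

By the max-flow min-cut theorem, $\Delta(\sigma)=0$ exactly when no set is violated. The implied pairs form a transitive relation that contains $H$ and grows with $u$ and $H$. They can be found by minimum cut computations.

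Let $\mathrm{dist}_\sigma(i,j)$ be the least price of a path from $i$ to $j$ made of priced links and implied pairs, the latter being free. A link $(i,j)$ is *ready* for $\sigma$ if $\mathrm{dist}_\sigma(i,j)\le B$.

**Proposition 2.** *Given a plan $(u,X)$ that has only priced links and no violated set, one can find in polynomial time a CFNF solution of cost at most $ru+q(X)+nB/L$.*

*Proof.* In $G$, the cheap arcs and the arcs corresponding to $X$ carry a feasible flow of price at most $ru$. Compute a basic flow of minimum price on these arcs, under the capacities $c$, and open the arcs that it uses. The price of a saturated cheap arc equals its true cost. At most $n-1$ arcs are strictly between their bounds, and each cheap one among them adds at most $B/L$. □

*Remark 1.* For $L=1$ we have $X^*=\emptyset$, so a single minimum cost flow gives a ratio of $O(n)$.

**Proposition 3.** *Let $y$ fit $\sigma=(u,H)$, and suppose that $e_y(S)\le t$ for every violated set $S$, as is the case when $\mathrm{sh}(y)\le t$. Then $\sigma$ implies every arc with $u_a-y_a\ge t$, and the reverse of every element with $y_a\ge t$.*

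*Proof.* For a violated set $S$,

$$0<d(S)-u(\delta^+(S))=e_y(S)-\sum_{\text{arcs entering }S}(u_a-y_a)-\sum_{\text{elements leaving }S}y_a .$$

All terms of the two sums are nonnegative, so each is less than $t$. □

The *residual network* of $y$, for a given set of links, has:

- a forward copy of each arc, with capacity $c_a-y_a$ and unit price $r_a$;
- a free, uncapacitated forward copy of each given link;
- a free backward copy of each of these elements, with capacity $y_a$.

We regard $y^*-y$ as a nonnegative flow on the residual network of $y$ together with separate copies of the links in $X^*$. Its net inflow vector is $e_y$, and it sends at most $y_a^*$ units forward on arc $a$.

For the rest of this section, fix a plan $\sigma=(u,H)$ with $\Delta=\Delta(\sigma)>0$, and a *budget* $0<\beta\le B$. Let

$$\eta=\frac{\Delta}{N^6},\qquad \beta^*(\Delta)=\sum_{\text{arcs }a:\ y^*_a\ge\Delta/N^8}r_a\min\{y_a^*,N\Delta\}. \tag{4}$$

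The budget is *sufficient* if $\beta\ge\beta^*(\Delta)$. The algorithm does not know $\beta^*(\Delta)$, but the budget $B$ is always sufficient.

### 3.2 Augmenting

**Proposition 4.** *There is a polynomial procedure that either fails or returns a set $Y$ of priced links and a flow $\hat y$ on the arcs and $H\cup Y$ such that $\mathrm{sh}(\hat y)\le\eta$, $\hat y\le\Delta$ on $Y$, and*

$$q(Y)=O(KB\log N),\qquad |Y|=O(KL\log N),\qquad r(\hat y-u)^+=O(K\beta\log N).$$

*It does not fail if $\beta$ is sufficient.*

*Proof.* Start with $Y=\emptyset$ and a flow $y$ of shortage $\Delta$ that fits $\sigma$. Links of $Y$ are kept as separate copies. Repeat the following step while $D=\mathrm{sh}(y)>\eta$.

Take the residual network for $H\cup Y$. Add a source $s$ with free arcs $(s,i)$ of capacity $(-e_y(i))^+$, and a sink $t$ with free arcs $(i,t)$ of capacity $e_y(i)^+$. Let $\theta=\lceil D/(2K)\rceil$, and let $\kappa(i,j)$ be the least price of sending $\theta$ units from $i$ to $j$ in this network. Form an auxiliary graph in which each pair $(i,j)$ has length $\kappa(i,j)/\beta$ and each priced link $a$ has length $q_a/B$. Find a shortest $s$–$t$ path, and fail if its length exceeds 5.

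Otherwise, add the priced links of the path to $Y$, and choose integral flows attaining $\kappa$ for its other steps. Give each residual element a capacity equal to the maximum of these flows on it. Every $s$–$t$ cut is crossed by some step of the path, so with the new links it has capacity at least $\theta$. Augment $y$ by an acyclic integral flow of value $\theta$ in this network.

Each step buys links of total price at most $5B$, hence at most $5L$ links, and sends flow of price at most $5\beta$. There are $O(K\log N)$ steps, whose values sum to at most $\Delta$. This gives the stated bounds.

Now let $\beta$ be sufficient. Decompose $y^*-y$ integrally into cycles and simple paths, and extend the paths to $s$ and $t$. The paths have total value $D$. Discard those that go forward on an arc with $y_a^*<\Delta/N^8$. This loses at most $\Delta/N^7\le D/4$. By (4), the other paths have total price at most $\beta$ on the arcs.

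Cut these paths into segments at the links of $X^*$, and classify the segments by their two endpoints. There are at most $K$ classes. A class of total value less than $\theta$ has value less than $D/(2K)$, by integrality. Hence paths of total value at least $D/4$ use only classes of value at least $\theta$.

If such a class has value $v$ and price $\psi$, scaling it shows that $\kappa\le\theta\psi/v$ for its endpoints. Averaging over the paths just selected, one of them has $\sum\kappa\le4\theta\beta/D\le4\beta$. Its links cost at most $B$, so its auxiliary length is at most 5. □

*Remark 2.* Let $U=2+\sum_i d_i^+$. With $\beta=B$ no path needs to be discarded, and the procedure can be continued until the shortage is zero. By Proposition 2, this gives a deterministic ratio of $O(L^2\log U+n/L)$, hence $O(n^{2/3}\log^{1/3}U)$ when $\log U\le n$. For demands with $n$ bits, this is no better than Remark 1. What follows removes the dependence on $U$.

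### 3.3 Rerouting

Fix an output $(Y,\hat y)$ of Proposition 4 and a positive weight $\pi_P$ for every link $P$. A *trial* attempts to move the flow off $Y$ and onto randomly drawn ready links.

Call a link of $Y$ *heavy* if its flow is at least $\eta$, and *frozen* otherwise. The flow on frozen links never changes. Initially, $y$ is $\hat y$ with the flow on the heavy links deleted, and $b=e_y-e_{\hat y}$. The *groups* are the node sets of the connected components formed by the heavy links. Two further sets of links, $X$ and $Z$, start empty.

At every moment, let $D=\sum_i b_i^+$, so that initially $D\le N\Delta$. Let $\bar u_a$ be the maximum of $u_a$ and all values taken so far by $y_a$. Let $\rho$ be the plan with links $H\cup Y\cup X\cup Z$ and capacities

$$\min\{c_a,\ \bar u_a+\lfloor B/(Nr_a)\rfloor\}, \tag{5}$$

read as $c_a$ when $r_a=0$. With $\ell=\lceil40K\ln N\rceil$, the trial repeats the following steps.

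**Step T1.** If $D\le4N^3\eta$, the trial *succeeds*. Otherwise, if $\ell$ links have been drawn, it *expires*.

**Step T2.** While two groups are within distance $B$ of each other in both directions under $\mathrm{dist}_\rho$, add the priced links of two such paths to $Z$ and unite the groups.

**Step T3.** For each link $P$, take the residual network of $y$ for $H\cup X$, and add $P$ if it is ready for $\sigma$. For each group, add a *hub* node. For each member $i$, add a free arc of capacity $(-b_i)^+$ from the hub to $i$, and one of capacity $b_i^+$ from $i$ to the hub. For a circulation $g$, let $\mathrm{val}(g)$ be the total flow through the hubs. Compute the *gain*

$$\gamma_P=\max_g\left\{\frac{\mathrm{val}(g)}{D}-\frac{\mathrm{price}(g)}{4\beta}\right\}\in[0,1]. \tag{6}$$

This is a minimum cost circulation problem. The trial stops, and is *blocked*, if

$$\sum_P\pi_P\gamma_P<\frac1{8K}\sum_P\pi_P. \tag{7}$$

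**Step T4.** Draw $P$ with probability proportional to $\pi_P$, and add it to $X$ if it is ready for $\sigma$. Apply an integral maximizer $g$ of (6) to $y$, ignoring the hub arcs, and reset $b=e_y-e_{\hat y}$. This decreases $D$ by $\mathrm{val}(g)$.

Ties are broken by a fixed rule, so a trial is determined by a sequence of $\ell$ independent draws.

The following invariants hold. The flow $y$ fits $\rho$. The vector $b$ vanishes outside the groups and sums to zero on each group. The plan $\rho$ implies every pair inside a group. The last property holds initially by Proposition 3 applied to $\hat y$, and Step T2 preserves it. A violated set $S$ of $\rho$ therefore splits no group, and

$$e_y(S)=e_{\hat y}(S)\le\lfloor\eta\rfloor. \tag{8}$$

The *output* of a successful trial $\omega$ consists of the final set $X^\omega$ and the final flow $y^\omega$, with the flow on frozen links deleted. This flow uses only links of $H\cup X^\omega$, and

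$$\mathrm{sh}(y^\omega)\le\eta+4N^3\eta+N\eta\le\xi:=6N^3\eta. \tag{9}$$

**Proposition 5.** *A trial expires with probability at most $1/N$. Throughout a trial,*

$$r(\bar u-u)=O(K\beta\log N),\qquad q(Z)=O(KLB\log N).$$

*Proof.* If (7) fails, Step T4 multiplies $D$ by at most $1-1/(8K)$ in expectation. Count $D$ as zero once the trial has succeeded or is blocked. Expiry requires $D>4\Delta/N^3$, so by Markov's inequality its probability is at most $N^4e^{-\ell/(8K)}\le1/N$.

Since $\gamma_P\ge0$, a step that removes a fraction $f$ of $D$ has price at most $4\beta f$. These fractions sum to at most $1+4\ln N$. Together with Proposition 4, this bounds $r(\bar u-u)$. Finally, there are at most $|Y|$ unions in Step T2, each of price at most $2B$. □

A blocked trial is useful because it gives information about the optimal solution. Let $\mathcal P^*$ be the set of links that go from the tail of a link in $X^*$ to the head of a link in $X^*$. If $X^*=\emptyset$, let it consist of one arbitrary link. Then $|\mathcal P^*|\le K$.

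**Proposition 6.** *If $\beta$ is sufficient, then at every execution of Step T3 at least one of the following holds:*

1. *some link of $\mathcal P^*$ is ready for $\rho$ but not for $\sigma$;*
2. $\sum_{P\in\mathcal P^*}\gamma_P\ge1/4$.

*Proof.* Add the hub arcs, at full capacity, to $y^*-y$. The result has net inflow vector $e_y-b=e_{\hat y}$. It therefore decomposes into simple cycles, and simple paths of total value at most $\eta$.

Call a residual element *thin* if it carries less than $N\eta$ in $y^*-y$. In particular, the backward copies of frozen links are thin. Discard the paths, the cycles that contain a thin element, and the cycles that contain no hub. The first two kinds have total value at most $\eta+N^2\eta$, and each path or cycle visits at most $N$ hubs. The remaining cycles thus send at least $D-2N^3\eta\ge D/2$ through the hubs.

We claim that $\rho$ implies every residual element on a remaining cycle. For a backward element, $y_a\ge N\eta$. For a forward arc, $c_a\ge y_a^*\ge y_a+N\eta$. This gives $r_a\le B/(N\eta)$, so the capacity (5) exceeds $y_a$ by at least $\lfloor\eta\rfloor$. In both cases the claim follows from (8) and Proposition 3.

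A passage through a hub joins two nodes of one group, so it is also implied. The links of $X^*$ on a cycle cost at most $B$. If a remaining cycle visited two hubs, Step T2 would therefore have united their groups. Each remaining cycle thus visits exactly one hub. Their total value lies between $D/2$ and $D\le N\Delta$, and by (4) their total price on the arcs is at most $\beta$.

Traverse each remaining cycle from its hub. If it uses $X^*$, let $P\in\mathcal P^*$ go from the tail of its first link of $X^*$ to the head of its last. The portion between these nodes shows that $P$ is ready for $\rho$. Replace that portion by $P$, and assign the cycle to $P$. Assign the cycles that avoid $X^*$ to any one member of $\mathcal P^*$.

If the first alternative fails, every link used in a replacement is ready for $\sigma$. The cycles assigned to $P$ then form a feasible circulation in (6). Summing over $P\in\mathcal P^*$ gives $\sum\gamma_P\ge1/2-1/4$. □

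### 3.4 Confirming links

Different successful trials may produce very different flows. We show that a few of them together nevertheless imply some particular link with constant probability. Let $R=\lceil13\log N\rceil$. The *join* of partitions is their finest common coarsening.

**Proposition 7.** *Let $|W|\le N$ and $0\ne b\in\mathbb R^W$. Let $\Pi$ be a random partition of $W$ that, with probability at least $1/3$, satisfies*

$$\sum_{C\in\Pi}|b(C)|\le\tfrac12\|b\|_1. \tag{10}$$

*Then there are two distinct members of $W$ that, with probability at least $1/2$, lie in the same class of the join of $R$ independent copies of $\Pi$.*

*Proof.* Suppose not. Let $J_t(i)$ be the class of $i$ in the join of the first $t$ copies, with $J_0(i)=\{i\}$, and put

$$\Phi_t=\sum_i|b_i|\log|J_t(i)|.$$

Then $0=\Phi_0\le\Phi_1\le\dots\le\Phi_R\le\|b\|_1\log N$.

Condition on a value of the $t$-th copy that satisfies (10). Within each of its classes, match as much positive mass of $b$ as possible with negative mass. This gives weights $\lambda_{ij}\ge0$ on pairs in a common class with $b_i>0>b_j$. The weights at any member $i$ sum to at most $|b_i|$, and

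$$\sum\lambda_{ij}=\tfrac12\Big(\|b\|_1-\sum_C|b(C)|\Big)\ge\tfrac14\|b\|_1.$$

Let $\phi_i=\log|J_t(i)|-\log|J_{t-1}(i)|\ge0$. Suppose that $\lambda_{ij}>0$ and that $J_{t-1}(i)$ and $J_{t-1}(j)$ are distinct, with sizes $\alpha$ and $\alpha'$. Then

$$\phi_i+\phi_j\ge\log\frac{(\alpha+\alpha')^2}{\alpha\alpha'}\ge2.$$

By independence and our supposition, the two classes are distinct with probability at least $1/2$. Since $\Phi_t-\Phi_{t-1}\ge\sum\lambda_{ij}(\phi_i+\phi_j)$, the conditional expectation of this increase is at least $\|b\|_1/4$. Hence $\mathbb E\Phi_R\ge R\|b\|_1/12>\|b\|_1\log N$, a contradiction. □

Call a flow $\mu$ on the arcs and $H$ *central* if, for each of these elements $a$, both of the following events have probability at least $1/3$:

- the trial $\omega$ succeeds and $y_a^\omega\ge\mu_a$;
- the trial $\omega$ succeeds and $y_a^\omega\le\mu_a$.

A *batch* consists of $R$ independent trials. To *enlarge* a plan by a batch, raise its capacities to at least $y^\omega$ and add the links $X^\omega$, for every successful trial $\omega$ in the batch. The batch *confirms* a link for a plan if the enlarged plan implies it.

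**Proposition 8.** *Let $\sigma'=(u',H')$ be a plan with $H'\supseteq H$ and $\Delta(\sigma')>\Delta/2$, and suppose that a central flow $\mu$ fits $\sigma'$. Then some link outside $H'$ is confirmed for $\sigma'$ with probability at least $1/3$.*

*Proof.* Let $W$ be the set of strong components of the digraph formed by $H'$ on all nodes. Put $b_Q=e_\mu(Q)$ for $Q\in W$. The links of $H'$ can move the imbalance of each component to one of its nodes. Hence $\|b\|_1\ge2\Delta(\sigma')>\Delta$.

For a successful trial $\omega$, call an element *deviating* if $|y_a^\omega-\mu_a|\ge\xi$, where $\mu_a=0$ on links outside $H$. Let $\Pi$ be the partition of $W$ into the components connected by deviating elements, ignoring directions. For an unsuccessful trial, let $\Pi$ consist of singletons. A trial succeeds with probability at least $1/3$, and then (9) gives

$$\sum_{C\in\Pi}|b(C)|\le2\,\mathrm{sh}(y^\omega)+2N\xi\le\frac{24\Delta}{N^2}\le\frac{\|b\|_1}2.$$

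By Proposition 7, there are $Q\ne Q'$ that a batch joins with probability at least $1/2$.

With probability at least $1-2N(2/3)^R\ge5/6$, the batch has the following property: for every arc and every link of $H$, one output is at least $\mu_a$ and one is at most $\mu_a$. In that case, each deviating arc has two output values that differ by at least $\xi$. Each deviating link belongs to the enlarged plan and carries at least $\xi$ in some output. All outputs fit the enlarged plan. By (9) and Proposition 3, that plan implies both directions of every deviating element.

Fix $i\in Q$ and $j\in Q'$. With probability at least $1/2-1/6$, both $(i,j)$ and $(j,i)$ are confirmed. At least one of them lies outside $H'$. □

## 4 Approximation algorithm

### 4.1 Description

The algorithm enlarges a working plan until it has no violated set. The working plan may contain links that cannot be bought. A final payment stage replaces them by priced links and arc capacity. Let

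$$T=1+\Big\lfloor\log\sum_id_i^+\Big\rfloor,\qquad \beta_0=B/2^{\lceil\log T\rceil},\qquad M=\lceil10^4\ln(NT)\rceil .$$

**Algorithm 1.** Start with $\sigma=(0,\emptyset)$ and $\pi_P=1$ for all links $P$. While $\Delta=\Delta(\sigma)>0$, set $\beta=\beta_0$ and perform the following *phase*, where $\sigma=(u,H)$.

**Step 1.** Apply Proposition 4. If the procedure fails, double $\beta$ and repeat this step, aborting if $\beta$ would exceed $B$.

**Step 2.** Run $M$ independent trials. If none is blocked, go to Step 3. Otherwise, take the final $\rho$ and $\gamma$ of the first blocked trial, and toss a coin that shows heads with probability $\beta/B$.

- On heads, *commit*: set $\sigma\leftarrow\rho$ and $\pi_P\leftarrow(1+\gamma_P)\pi_P$ for all $P$, and end the phase.
- On tails, double $\beta$ and return to Step 1.

**Step 3.** Abort if fewer than $0.9M$ trials succeeded. For each arc and each link of $H$, let $\mu_a$ be the lower median of the outputs $y_a^\omega$. Set $\sigma'=(\max\{u,\mu\},H)$.

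**Step 4.** While $\Delta(\sigma')>\Delta/2$, run $M$ new batches of the trial used in Step 2, and add to $\sigma'$ the missing link that they confirm most often. Then set $\sigma\leftarrow\sigma'$ and end the phase.

**Payment.** For each link that is ready at the start of some phase, fix a path of price at most $B$ that witnesses this at the first such phase. To *pay for* the link means to buy the priced links on this path. An *epoch* is a sequence of phases ending with the next commit, or with the last phase. The weights used by the trials are constant within an epoch. Build a plan $\tau$ as follows.

1. Take the capacities of the final working plan.
2. For each commit, buy its sets $Y$ and $Z$, and pay for the links in its set $X$.
3. For each epoch, use its weights to draw $J=\lceil5\log N\rceil$ fresh batches, each consisting of $R$ sequences of $\ell$ links. Pay for every drawn link that has a fixed path. For every phase of the epoch that reached Step 4, run its trial on these same $JR$ sequences, and raise the capacities of $\tau$ to at least every successful output.

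If $\tau$ has no violated set, return the solution given by Proposition 2.

Every phase at least halves the integer $\Delta$. For a commit, this is because $\hat y$ fits $\rho$. There are thus at most $T$ phases. Step 4 adds at most $N$ links in the whole run. Each subroutine is a flow, cut or shortest path computation, so the running time is polynomial.

### 4.2 Proof of Theorem 2

**Sampling errors.** Step 1 never aborts, because the budget $B$ is sufficient. We bound three other errors using Hoeffding's inequality [11].

First, an abort in Step 3 requires more than $0.1M$ expired trials. Since $N\ge36$, Proposition 5 bounds its probability by $e^{-M/100}$ per execution of Step 2.

Second, $\mu$ may not be central. Fix an element $a$, and let $t$ be the least nonnegative integer for which the event "success and $y_a^\omega\ge t$" has probability below $1/3$. For Step 3 to produce $\mu_a\ge t$, this event must occur in at least $0.45M$ trials. The other side is symmetric. The probability of producing a noncentral $\mu$ is therefore at most $2Ne^{-M/100}$ per execution of Step 2.

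Third, in an iteration of Step 4, some confirmation frequency may differ from its probability by more than $1/24$. This has probability at most $2Ne^{-M/288}$.

Step 2 is executed at most $T(2+\log T)$ times, so the total probability of an error is below $1/10$. If no error occurs, Proposition 8 shows that every link added in Step 4 has confirmation probability at least $1/3-2/24=1/4$.

**Feasibility.** Condition on a run of the phases without errors. The batches of the payment stage are drawn afresh from the distributions used in that run. Hence, with probability at least $1-N(3/4)^J\ge9/10$, every link added in Step 4 is confirmed by a payment batch of its epoch, for the plan $\sigma'$ to which it was added. Assume that this happens.

Say that $\tau$ *supports* a plan if it has at least that plan's capacities and implies all its links. Every violated set of $\tau$ is then violated for the supported plan. Consequently, $\tau$ implies everything that the supported plan implies.

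We show by induction that $\tau$ supports every working plan, including the intermediate plans $\sigma'$. This is clear for $(0,\emptyset)$, and the capacity condition always holds.

Suppose that $\tau$ supports all working plans so far. It then implies every link that is ready for the current $\sigma$ and has been paid for. Indeed, the fixed path of that link consists of bought links and pairs implied by a supported plan. Two cases remain.

- At a commit, the new links are bought or paid for, and those paid for are ready. So $\tau$ supports $\rho$.
- When Step 4 adds a link, $\tau$ supports the enlargement of $\sigma'$ by a payment batch that confirms the link. So $\tau$ implies the link.

This completes the induction. The final working plan has no violated set, and therefore neither does $\tau$.

**Number of commits.** Since $\Delta$ at least halves in each phase,

$$\sum_{\text{phases}}\beta^*(\Delta)=O(B\log N). \tag{11}$$

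To see this, fix an arc $a$ in (4). At most $1+9\log N$ phases have $y_a^*/N\le\Delta\le N^8y_a^*$, and each contributes at most $r_ay_a^*$. Phases with larger $\Delta$ contribute nothing. Those with smaller $\Delta$ contribute at most $2r_ay_a^*$ in total.

Budgets double within a phase, so by (11) all insufficient budgets tried in the run sum to $O(B\log N)$. Let $\chi$ be the number of commits, and let $\chi_0$ count those made with an insufficient budget. The choice of coin gives $\mathbb E\chi_0=O(\log N)$.

Proposition 6 applies to every other commit. Its first alternative occurs at most $K$ times, because a ready link stays ready. Suppose that the second occurs $\chi_1$ times. Since $1+\gamma\ge2^\gamma$ on $[0,1]$, each occurrence multiplies $\prod_{P\in\mathcal P^*}\pi_P$ by at least $2^{1/4}$. By (7), each commit multiplies $\sum_P\pi_P$ by at most $1+1/(8K)$. Weights never decrease, so

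$$2^{\chi_1/4}\le\big(Ne^{\chi/(8K)}\big)^K,\qquad\text{which gives}\qquad \chi_1\le4K\log N+\tfrac34\chi .$$

Together with $\chi\le\chi_0+K+\chi_1$, this yields

$$\mathbb E\chi=O(K\log N). \tag{12}$$

**Sum of the budgets.** The budgets at which a coin is tossed have expected sum $B\,\mathbb E\chi$. The last budget of a phase is either $\beta_0$ or twice the preceding budget. That preceding budget was insufficient or led to a coin toss. Since $T\beta_0\le B$, the sum $\Sigma$ of the last budgets of all phases satisfies

$$\mathbb E\Sigma=O(KB\log N). \tag{13}$$

**Cost.** We use Propositions 4 and 5 to bound each purchase.

A commit costs $O(KLB\log N)$. This covers $Y$, $Z$, the paths for at most $\ell$ links of $X$, and the capacities (5), whose additional term costs at most $B$.

The paths bought for the draws of one epoch cost at most $JR\ell B=O(KB\log^3N)$. There are at most $\chi+1$ epochs.

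In a phase that reaches Step 3, every output satisfies $r(y^\omega-u)^+=O(K\beta\log N)$. The same bound holds for $\mu$, because $(\mu_a-u_a)^+$ is at most twice the average of the sampled values $(y_a^\omega-u_a)^+$. Including the $JR$ trials of the payment stage, the capacity bought for this phase costs $O(K\beta\log^3N)$.

By (12) and (13), the expected price of $\tau$, counted as zero after an abort, is

$$O\big(K^2L\log^2N+K^2\log^4N\big)\,B.$$

With probability at least $3/4$, the price is at most four times its expectation. Hence, with probability at least $1-\frac1{10}-\frac1{10}-\frac14>\frac12$, Proposition 2 returns a feasible solution of cost

$$O\Big(L^5\log^2n+L^4\log^4n+\frac nL\Big)\,z^*.$$

Choosing $L=\lceil(n/\log^2n)^{1/6}\rceil$ gives the ratio $O(n^{5/6}\log^{1/3}n)$. □

## 5 Conclusion

Refining two-partitions to three or more parts improves bounds in computations [2], but it does not remove the almost linear worst-case gap. That gap persists with $n^{1-\varepsilon}$ parts, constant capacities and complete convex hull descriptions. A sublinear approximation ratio is nevertheless attainable for nonnegative costs, with arbitrary capacities and demands.

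The algorithm is designed for its worst-case guarantee, and we have not tested it computationally. We do not claim that the exponent $5/6$ is best possible. It remains open whether the exponent $2/3$ of Remark 2 can be reached for all data, and whether an explicit family of valid inequalities has a sublinear gap on every network.
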